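# An exact characterization of mixed dissipativity for locally Lipschitz systems with square-integrable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is mixed dissipative if each input-output pair satisfies one of two sets of quadratic inequalities, such as small gain or passivity. Van den Eijnden and Chaffey gave a sufficient condition for this property, consisting of three dissipation inequalities and a sign condition on all trajectories. We give a necessary and sufficient one. We consider finite-dimensional time-invariant systems that are locally Lipschitz in the state, obey a growth bound in the input, and map $\mathcal L_2$ inputs to $\mathcal L_2$ states and outputs. For these systems, mixed dissipativity is equivalent to two ordinary dissipation inequalities, each with one constant multiplier. The storage functions are defined on the reachable set and are not required to be continuous. The proof rests on a closing lemma, which makes the S-procedure lossless without controllability or Lyapunov stability. We apply the result to scaled graphs, to the generalized KYP lemma, and to feedback stability.

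## I. Introduction

The small-gain and passivity theorems deduce stability of a feedback loop from one quadratic inequality for each component [2]. Many components satisfy neither inequality for all inputs. A typical one is passive for slow inputs and has small gain for fast ones.

Such behavior has been described by frequency-weighted supply rates [3], and by allowing each signal to satisfy either of two conditions [4]. Van den Eijnden and Chaffey [1] connected the second description to the dissipativity theory of Willems [5]. Their main theorem certifies mixedness by three storage functions and two auxiliary functions. It is only sufficient, it gives no rule for choosing the auxiliary functions, and one of its hypotheses must still be checked on every trajectory.

The main contribution of this paper is an exact characterization. We keep the stability assumption of [1] and make its regularity assumption explicit (Assumption 1). We show that a system is then mixed dissipative if and only if it has storage functions for two *constant* convex combinations of the given supply rates. No auxiliary function and no trajectory-wise sign condition remain. The condition of [1], in contrast, is not necessary even for the example studied there.

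The closest earlier work concerns the S-procedure. Megretski and Treil [6] and Yakubovich [7] proved it lossless for shift-invariant quadratic forms by adding widely separated signals, and Fradkov [8] treated conic constraints. Savkin and Petersen [9] extended the argument to nonlinear systems whose infinite-horizon integrals depend continuously on a small initial state. For those systems, the existence of our multipliers follows from their result. The stability assumption of [1] does not imply this continuity (Example 2). Our main technical step is a closing lemma that replaces it. The lemma also shows that any storage function, however irregular, certifies the infinite-horizon inequality. The link between storage functions and cycles is classical under controllability assumptions [10], [11], which we do not need.

Under Assumption 1 we further show that dissipation inequalities determine the closure of the scaled graph exactly. They are used for outer bounds in [12], and exact descriptions of this kind are known for linear operators [13], [14]. With a linear growth bound and a strict feasibility condition, we also extend the time-domain generalized Kalman-Yakubovich-Popov (KYP) lemma [15] to nonlinear systems.

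Section II states the problem. Section III contains the characterization, its consequences, and examples. Section IV concludes, and the Appendix proves the closing lemma.

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $|\cdot|$ for the Euclidean norm. The space $\mathcal L_2$ of square-integrable signals on $[0,\infty)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A subscript $T$ restricts the integrals to $[0,T]$. The *output block* of a matrix in $\mathbb S^{2m}$ is its lower right $m\times m$ block.

## II. Problem statement

### A. System setting

Consider

$$\dot x=f(x,u),\qquad y=g(x,u),\tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The maps $f,g$ are continuous and vanish at $(0,0)$. We write $\xi=(u,y)$ and take $x(0)=0$ unless stated otherwise.

**Assumption 1.**

(a) For every $\rho>0$ there is $c_\rho>0$ such that, for all $|x|,|x'|\le\rho$ and all $u$,

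$$|f(x,u)|+|g(x,u)|^2\le c_\rho(1+|u|^2),\qquad |f(x,u)-f(x',u)|\le c_\rho(1+|u|^2)|x-x'|.$$

(b) For every $u\in\mathcal L_2$, the solution with $x(0)=0$ exists on $[0,\infty)$, and $x,y\in\mathcal L_2$.

Part (b) is the standing assumption of [1], where $m=1$. Part (a) takes the place of the regularity left unspecified there. It holds for all input-affine systems with locally Lipschitz coefficients.

Assumption 1 implies

$$x(t)\to0\quad\text{for every }u\in\mathcal L_2.\tag{2}$$

Suppose not. Since $x\in\mathcal L_2$, there are $\delta\in(0,\frac12]$ and disjoint intervals $[a_i,b_i]$, with $a_i\to\infty$, on which $|x|$ crosses $[\delta,2\delta]$ without leaving it. Then $\delta\le c_1(b_i-a_i+\int_{a_i}^{b_i}|u|^2dt)$. Hence $b_i-a_i\ge\delta/(2c_1)$ for large $i$, contradicting $x\in\mathcal L_2$.

Let $\mathcal R$ be the set of states reachable from $0$ in finite time with $\mathcal L_2$ inputs. By time invariance, all solutions starting in $\mathcal R$ with $u\in\mathcal L_2$ exist globally and stay in $\mathcal R$. A *cycle* is such a solution on an interval $[0,T]$ with $x(T)=x(0)$.

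A *supply rate* is a continuous map $s:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ with two properties:

- $|s(x,u)|/(1+|u|^2)$ is bounded when $x$ ranges over a bounded set.
- $s(x(\cdot),u(\cdot))$ is integrable on $[0,\infty)$ whenever $x(0)=0$ and $u\in\mathcal L_2$.

We denote this integral by $J(u)$. The *supply of a cycle* is the integral of $s$ over $[0,T]$. Every quadratic form in $\xi$ is a supply rate, and every supply rate has $s(0,0)=0$.

A *storage function* for a scalar supply rate is any $S:\mathcal R\to\mathbb R$ such that

$$S(x(T))-S(x(0))\le\int_0^Ts(x,u)\,dt\tag{3}$$

for all $x(0)\in\mathcal R$, $u\in\mathcal L_2$ and $T\ge0$. We abbreviate (3) as $\dot S\le s$. No sign or regularity condition is placed on $S$.

### B. Problem formulation

**Definition 1** ([1]). Let $\Theta,\Pi,\Psi\in\mathbb S^{2m}$. System (1) is *mixed dissipative* with respect to $(\Theta,\Pi,\Psi)$ if, for every $u\in\mathcal L_2$,

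$$\langle\xi,\Theta\xi\rangle\ge0\qquad\text{or}\qquad\big(\langle\xi,\Pi\xi\rangle\ge0\ \text{ and }\ \langle\xi,\Psi\xi\rangle\ge0\big).\tag{4}$$

In [1], the third matrix is $\Psi_\varepsilon=\left[\begin{smallmatrix}2\varepsilon&1\\1&0\end{smallmatrix}\right]$. We allow any $\Psi$.

By [1, Theorem 1], property (4) holds if there are locally Lipschitz functions $S_i(x)$, $U(x,\dot x)$, $V(x,\dot x)$, with $S_i(0)=0$, such that

$$\dot S_1\le U+\xi^\top\Theta\xi,\qquad\dot S_2\le V+\xi^\top\Pi\xi,\qquad\dot S_3\le V+\xi^\top\Psi\xi,\tag{5}$$

and such that every square-integrable trajectory satisfies

$$\int_0^\infty U\,dt\le0\qquad\text{or}\qquad\int_0^\infty V\,dt\le0.\tag{6}$$

Condition (6) is an alternative of the same kind as (4). Our goal is a condition that is equivalent to (4) and consists of dissipation inequalities alone.

### C. The time-shift argument

The argument of [6], [7], [9] applies inputs $u_1,\dots,u_N$ in succession, waiting each time until the state is close to zero. On the resulting finite interval, the supply is close to $\sum_iJ(u_i)$.

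The difficulty is the response after this interval. Under Assumption 1, reachable states arbitrarily close to zero can release arbitrarily large output energy. Unless this tail has a favorable sign, it cannot be discarded. We will instead steer the final state *exactly* to one fixed state, at a cost that does not depend on $N$.

## III. Main results

Theorem 1 characterizes mixed dissipativity. It follows from a general S-procedure, Theorem 2. Theorem 3 applies the characterization to feedback loops.

### A. Characterization through storage functions

**Theorem 1.** *Let Assumption 1 hold and let $\Theta,\Pi,\Psi\in\mathbb S^{2m}$. The following are equivalent.*

1. *System (1) is mixed dissipative with respect to $(\Theta,\Pi,\Psi)$.*
2. *There are constants $\lambda,\mu\in[0,1]$ and functions $S_1,S_2:\mathcal R\to\mathbb R$ such that*

$$\dot S_1\le\xi^\top\big(\lambda\Theta+(1-\lambda)\Pi\big)\xi,\qquad\dot S_2\le\xi^\top\big(\mu\Theta+(1-\mu)\Psi\big)\xi.\tag{7}$$

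3. *Every cycle satisfies (4), with the integrals taken over the cycle.*

*In this case one can take $S_1(0)=S_2(0)=0$. If the output blocks of $\Theta,\Pi,\Psi$ are negative semidefinite, one can also take $S_1,S_2\ge0$.*

The key step is the following lemma, proved in the Appendix.

**Lemma 1** (Closing lemma). *Let Assumption 1 hold and let $s$ be a supply rate. There are $p\in\mathcal R$ and $C<\infty$ such that, for every $N$ and all $u_1,\dots,u_N\in\mathcal L_2$, some cycle with $x(0)=x(T)=p$ satisfies*

$$\Big|\int_0^Ts(x,u)\,dt-\sum_{i=1}^NJ(u_i)\Big|\le C.$$

**Theorem 2.** *Let Assumption 1 hold, let $s$ be a supply rate with values in $\mathbb R^d$, and let $\mathcal N\subset\mathbb R^d\setminus\{0\}$ be a nonempty open convex cone. The following are equivalent.*

1. *$J(u)\notin\mathcal N$ for all $u\in\mathcal L_2$.*
2. *No cycle has its supply in $\mathcal N$.*
3. *There is $a\in\mathbb R^d$, with $a^\top\nu<0$ for all $\nu\in\mathcal N$, such that $a^\top J(u)\ge0$ for all $u\in\mathcal L_2$.*
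4. *There is $a\in\mathbb R^d$, with $a^\top\nu<0$ for all $\nu\in\mathcal N$, such that $a^\top s$ has a storage function.*

*In particular, a scalar supply rate has a storage function if and only if $J(u)\ge0$ for all $u\in\mathcal L_2$. This function can be chosen with $S(0)=0$, and also with $S\ge0$ if $s(\cdot,0)\le0$.*

*Proof.* 1 ⇒ 2. Suppose a cycle at $z\in\mathcal R$ has supply $\nu\in\mathcal N$. Steer $0$ to $z$, repeat the cycle $\ell$ times, and then apply zero input. This gives $J(u)=\ell\nu+e$ with $e$ independent of $\ell$. Since $\mathcal N$ is an open cone, $J(u)\in\mathcal N$ for large $\ell$.

2 ⇒ 3. Let $\mathcal K$ be the convex cone of finite nonnegative combinations of the vectors $J(u)$. Suppose such a combination lies in $\mathcal N$. By openness its coefficients can be taken rational, and by scaling they can be taken integer. Thus $\nu=\sum_{i=1}^NJ(u_i)\in\mathcal N$ for some list of inputs.

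Apply Lemma 1 to this list repeated $\ell$ times. We obtain a cycle whose supply is within $C$ of $\ell\nu$, and hence in $\mathcal N$ for large $\ell$. This contradicts item 2, so $\mathcal K\cap\mathcal N=\emptyset$. Separating the two convex cones gives $a\ne0$ that is nonnegative on $\mathcal K$ and nonpositive on $\mathcal N$. As $\mathcal N$ is open, $a$ is negative on it.

3 ⇒ 4. We use the required supply of [5],

$$S(z)=\inf\Big\{\int_0^Ta^\top s(x,u)\,dt:\ T\ge0,\ x(0)=0,\ x(T)=z\Big\},\qquad z\in\mathcal R.$$

Let $x_z$ be the zero-input solution starting at $z$. Continuing any trajectory from $0$ to $z$ by $x_z$, item 3 gives

$$S(z)\ge-\int_0^\infty a^\top s(x_z(t),0)\,dt>-\infty.\tag{8}$$

So $S$ is finite, and (3) follows by concatenating trajectories. The choice $T=0$ and (8) give $S(0)=0$. If $a^\top s(\cdot,0)\le0$, then (8) gives $S\ge0$.

4 ⇒ 2. By (3), the supply $\nu$ of a cycle satisfies $a^\top\nu\ge0$, so $\nu\notin\mathcal N$.

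3 ⇒ 1 is immediate. The scalar statement is the case $d=1$, $\mathcal N=(-\infty,0)$. ∎

*Proof of Theorem 1.* Condition (4) holds exactly when neither of the pairs

$$\big(\langle\xi,\Theta\xi\rangle,\langle\xi,\Pi\xi\rangle\big),\qquad\big(\langle\xi,\Theta\xi\rangle,\langle\xi,\Psi\xi\rangle\big)$$

lies in $\mathcal N=(-\infty,0)^2$. The same is true on cycles. Apply Theorem 2 to each pair. The vectors that are negative on $\mathcal N$ are the positive multiples of $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$. This proves the equivalences. If the output blocks are negative semidefinite, both supply rates in (7) are nonpositive at $u=0$. The remaining claims therefore follow from the last part of Theorem 2. ∎

Theorem 1 tells us what should replace $U$ and $V$. With $q=\xi^\top(\Pi-\Theta)\xi$, the first supply rate in (7) equals both $\xi^\top\Theta\xi+(1-\lambda)q$ and $\xi^\top\Pi\xi-\lambda q$. The pair $U=(1-\lambda)q$, $V=-\lambda q$ satisfies (6) automatically, and a second such pair serves for $\Psi$. Moreover, (7) is jointly affine in $(\lambda,\mu,S_1,S_2)$, so the search for a certificate is convex.

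The same proof covers any finite and/or combination of inequalities $J_i(u)\ge0$. One writes it in conjunctive normal form and obtains one dissipation inequality per clause. Applied to two copies of (1), it also covers the incremental property of [4].

With a margin and an incremental bound, the storage functions have the regularity used in [1].

**Proposition 1.** *Let Assumption 1 hold. Suppose that solutions exist globally for all initial states $z\in\mathbb R^n$ and all $u\in\mathcal L_2$, and that outputs with a common input satisfy $\|y_z-y_{z'}\|\le L|z-z'|$ for a fixed $L$. If (1) is mixed dissipative with respect to $(\Theta-\eta I,\Pi-\eta I,\Psi-\eta I)$ for some $\eta>0$, then (7) holds on all of $\mathbb R^n$ with locally Lipschitz $S_i$ satisfying $S_i(0)=0$.*

*Proof.* Write $\xi_z=(u,y_z)$. By Theorems 1 and 2, there are $\lambda,\mu$ such that each matrix $\Sigma$ in (7) satisfies $\langle\xi_0,\Sigma\xi_0\rangle\ge\eta\|\xi_0\|^2$. Put $Q(z,u)=\langle\xi_z,\Sigma\xi_z\rangle$. For a constant $c$,

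$$|Q(z,u)-Q(z',u)|\le c|z-z'|\big(\|\xi_0\|+|z|+|z'|\big).\tag{9}$$

Hence $Q(z,u)\ge\eta\|\xi_0\|^2-c|z|(\|\xi_0\|+|z|)$, while $Q(z,0)\le c|z|^2$. So $S(z)=-\inf_uQ(z,u)$ is finite and $S(0)=0$. For $z$ in a bounded set, the infimum can be restricted to a fixed set of inputs on which $\|\xi_0\|$ is bounded. By (9), $S$ is locally Lipschitz. Concatenation of inputs gives (3). ∎

**Example 1** (Conditions (5)–(6) are not necessary). Take the system of [1, Example 1],

$$\dot x=-x+u,\qquad y=\varphi(x)=\max(x,-\alpha x),\qquad0<\alpha<1,\tag{10}$$

with $\Theta=\operatorname{diag}(\alpha,-1)$, $\Pi=\operatorname{diag}(1,-1)$ and $\Psi=\Psi_0$. We have $\frac d{dt}x^2\le u^2-x^2\le u^2-y^2$. Since $(x-y)(\alpha x+y)=0$, we also have

$$\frac d{dt}\Big(\alpha x^2+(1-\alpha)\int_0^x\varphi\Big)=(u-y)(\alpha u+y)-\alpha\dot x^2.\tag{11}$$

The product on the right equals $\xi^\top(\Theta+\frac{1-\alpha}2\Psi_0)\xi$. Thus (7) holds with $\lambda=0$ and $\mu=2/(3-\alpha)$, and the system is mixed dissipative.

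Now suppose (5) holds. Every smooth $x$ with compact support in $(0,\infty)$ is a trajectory, with $u=\dot x+x$. Take a negative pulse inside $I_-=(0,1)$ followed by a positive pulse inside $I_+=(1,\infty)$. Put $A_\pm=\int_{I_\pm}x^2dt$ and $D_\pm=\int_{I_\pm}\dot x^2dt$. Integrate the first inequality of (5) over the whole time axis, the second over $I_+$, and the third over $I_-$. This gives

$$\int_0^\infty U\,dt\ge(1-\alpha)A_+-\alpha(D_++A_-+D_-),\qquad\int_0^\infty V\,dt\ge2\alpha A_--D_+.$$

Stretching the positive pulse in time sends $A_+\to\infty$ and $D_+\to0$. Both integrals become positive, so (6) fails. The argument is unaffected by positive rescalings of the three matrices. (The calculation in [1] reaches this $\Pi$ only as a limit of rescaled certified matrices.)

**Example 2** (Assumption 1 allows unbounded tails). With state $(z,w)\in\mathbb R\times\mathbb C$, let

$$\dot z=-z+u,\qquad\dot w=w^2+h+jh^3,\qquad h=\max(z-1,0),\qquad y=|w|.$$

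The state $w$ is zero until $h$ first becomes positive, and $\operatorname{Im}w>0$ afterwards. Finite escape would force $v=-1/w\to0$. But $\dot v=1+(h+jh^3)v^2$ gives $\operatorname{Im}\dot v\ge-c\operatorname{Im}v$ for bounded $v$, which excludes this. For large $t$ we have $h=0$, so either $w=0$ or $w=1/(b-t)$ with $b\notin\mathbb R$. Hence Assumption 1 holds.

Choose $u$ so that $z=t$ on $[0,1]$ and $z=1+\epsilon\sin(\pi(t-1))$ on $[1,2]$, and let $u=0$ afterwards. For fixed $T>2$ and $\epsilon\downarrow0$,

$$z(T)=e^{2-T},\qquad w(T)=2\epsilon/\pi+O(\epsilon^2),\qquad0<\operatorname{Im}w(T)=O(\epsilon^3).$$

The output energy after time $T$ is

$$\int_0^\infty\frac{dt}{|1/w(T)-t|^2}\ge\frac{\pi|w(T)|^2}{2\operatorname{Im}w(T)}\to\infty.$$

So the free output energy is unbounded on the reachable part of every neighborhood of the origin. The continuity needed in the time-shift argument fails, but Theorems 1 and 2 apply.

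**Example 3** (The requirement $x\in\mathcal L_2$ cannot be dropped). Let

$$\dot x=x(4-x^2)+\max(1-|x|,0)\,u,\qquad y=\psi(x)u,\qquad\psi(x)=\operatorname{sign}(x)\max(|x|-1,0).$$

Here $|x|<2$, so all of Assumption 1 holds except $x\in\mathcal L_2$. Once $|x|\ge1$, the state moves toward $\pm2$ independently of $u$. Along each trajectory, $\psi(x)$ therefore stays in $[-1,0]$ or stays in $[0,1]$. The system is thus mixed dissipative with $\xi^\top\Theta\xi=-uy-y^2$, $\xi^\top\Pi\xi=uy-y^2$ and $\Psi=\Psi_0$.

The first supply rate in (7) is $((1-2\lambda)\psi-\psi^2)u^2$. For each $\lambda$, its coefficient is negative on at least one of the regions $x>1$ and $x<-1$. Large inputs there give arbitrarily negative supply between two fixed states, so no storage function exists.

### B. Scaled graphs and the generalized KYP lemma

The *scaled graph* $\mathrm{SG}$ of (1), see [16], is the set of $z\in\mathbb C$ such that, for some nonzero $u\in\mathcal L_2$,

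$$\operatorname{Re}z=\langle u,y\rangle/\|u\|^2,\qquad|z|=\|y\|/\|u\|.$$

For $a\in\mathbb R^3$ let $\mathcal D_a=\{z:a_1+a_2\operatorname{Re}z+a_3|z|^2\ge0\}$. Apart from degenerate cases, these sets are the discs, disc exteriors and half-planes symmetric about the real axis.

**Corollary 1.** *Under Assumption 1, the closure of $\mathrm{SG}$ equals the intersection of all $\mathcal D_a$ for which $a_1|u|^2+a_2u^\top y+a_3|y|^2$ has a storage function.*

*Proof.* Each such $\mathcal D_a$ is closed, and contains $\mathrm{SG}$ by Theorem 2. Conversely, let $z$ lie outside the closure, and put $b(z)=(\operatorname{Re}z,|z|^2)$. Since $\mathrm{SG}$ is invariant under conjugation, some open disc $E\subset\mathbb R^2$ around $b(z)$ misses $b(\mathrm{SG})$. Apply Theorem 2 to $s=(|u|^2,u^\top y,|y|^2)$ and $\mathcal N=\{t(1,e):t>0,\ e\in E\}$. Item 1 holds, and the vector $a$ of item 4 satisfies $z\notin\mathcal D_a$. ∎

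For a given $\bar\omega>0$, define $D(u)=\int_0^\infty(\dot x\dot x^\top-\bar\omega^2xx^\top)\,dt$. Following [15], the condition $D(u)\preceq0$ describes slow trajectories.

**Corollary 2.** *Let Assumption 1 hold, with in addition $|f(x,u)|\le c_\rho(|x|+|u|)$ for $|x|\le\rho$. Suppose $D(u_0)\prec0$ for some $u_0\in\mathcal L_2$. Then $\langle\xi,\Theta\xi\rangle\ge0$ for all $u\in\mathcal L_2$ with $D(u)\preceq0$ if and only if there are $Q\succeq0$ and $S:\mathcal R\to\mathbb R$ with*

$$\dot S\le\dot x^\top Q\dot x-\bar\omega^2x^\top Qx+\xi^\top\Theta\xi.$$

*Proof.* By (2) and the growth bound, $\dot x\in\mathcal L_2$, so $s=(\xi^\top\Theta\xi,\ ff^\top-\bar\omega^2xx^\top)$ is a supply rate. For necessity, apply Theorem 2 with $\mathcal N=\{(t,D):t<0,\ D\prec0\}$. It gives $a_0\ge0$ and $Q\succeq0$, not both zero, with

$$a_0\langle\xi,\Theta\xi\rangle+\operatorname{tr}(QD(u))\ge0\quad\text{for all }u\in\mathcal L_2.$$

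The input $u_0$ excludes $a_0=0$, so we may take $a_0=1$. By Theorem 2, the resulting inequality is equivalent to the existence of $S$. It also gives sufficiency, because $\operatorname{tr}(QD(u))\le0$ when $D(u)\preceq0$. ∎

### C. An interconnection result

Connect two systems of the form (1) by $u_1=w_1-y_2$ and $u_2=w_2+y_1$. Write $y=(y_1,y_2)$, $w=(w_1,w_2)$ and $M=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$. The matrices $\int_0^\infty\xi_i\xi_i^\top dt$ permitted by (4) form the cone

$$\mathcal K_i=\big\{\Gamma\succeq0:\ \operatorname{tr}(\Theta_i\Gamma)\ge0\ \text{ or }\ \min\{\operatorname{tr}(\Pi_i\Gamma),\operatorname{tr}(\Psi_i\Gamma)\}\ge0\big\}.$$

These cones need not be convex. Nevertheless, their separation yields a classical dissipativity certificate for the loop.

**Theorem 3.** *For $i=1,2$, let subsystem $i$ satisfy Assumption 1 and be mixed dissipative with respect to $(\Theta_i,\Pi_i,\Psi_i)$, where all output blocks are negative semidefinite. Suppose that*

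$$\Gamma\in\mathcal K_2\ \text{ and }\ M\Gamma M^\top\in\mathcal K_1\quad\Longrightarrow\quad\Gamma=0.\tag{12}$$

*Then there are nonnegative combinations $\Sigma_i$ of $\Theta_i,\Pi_i,\Psi_i$ and functions $S_i\ge0$, with $S_i(0)=0$, such that*

$$\dot S_i\le\xi_i^\top\Sigma_i\xi_i,\qquad M^\top\Sigma_1M+\Sigma_2\prec0.\tag{13}$$

*Consequently, there are $\eta,c>0$ such that every closed-loop solution from rest with $u_i,w_i$ square-integrable on $[0,T]$ satisfies*

$$S_1(x_1(T))+S_2(x_2(T))+\eta\|y\|_T^2\le c\|w\|_T^2.\tag{14}$$

*Proof.* Let $A_i,B_i$ be the two matrices in (7) for subsystem $i$. By Theorem 1, each has a nonnegative storage function vanishing at zero. Any $\Gamma\succeq0$ with $\operatorname{tr}(A_i\Gamma)\ge0$ and $\operatorname{tr}(B_i\Gamma)\ge0$ belongs to $\mathcal K_i$.

Let $X_1,\dots,X_4$ denote $M^\top A_1M$, $M^\top B_1M$, $A_2$, $B_2$. By (12) and compactness,

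$$\max_{\Gamma\succeq0,\ \operatorname{tr}\Gamma=1}\ \min_l\ \operatorname{tr}(X_l\Gamma)<0.$$

By the minimax theorem, some convex combination of the $X_l$ is negative definite. Combining the storage functions with the same weights gives (13).

Finally, $\xi_1=My+(w_1,0)$ and $\xi_2=y+(w_2,0)$. Young's inequality gives $\xi_1^\top\Sigma_1\xi_1+\xi_2^\top\Sigma_2\xi_2\le-\eta|y|^2+c|w|^2$, and (14) follows. ∎

Under Assumption 1, this contains [1, Theorem 2]. That theorem takes $m=1$, $\varepsilon_1\le0$ and $\varepsilon_2<0$, and requires $\Theta_1,\Pi_1$ to have nonnegative $(1,1)$ entries and negative $(2,2)$ entries. It also requires, for some $p_l\ge0$,

$$M^\top\Theta_1M+p_1\Pi_2\prec0,\qquad M^\top\Pi_1M+p_2\Theta_2\prec0,\qquad M^\top\Theta_1M+p_3\Theta_2\prec0.$$

The $(2,2)$ entries of these inequalities show that $\Theta_2,\Pi_2$ have negative output blocks. The inequalities also give (12) whenever one of the two memberships holds through $\Theta_i$. In the remaining case, adding the two $\Psi$ inequalities gives $\varepsilon_2\Gamma_{11}+\varepsilon_1\Gamma_{22}\ge0$, so $\Gamma_{11}=0$. Then $\operatorname{tr}(\Pi_2\Gamma)\ge0$ forces $\Gamma=0$.

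Theorem 3 additionally provides a closed-loop storage function. It also dispenses with the assumption in [1] that the loop is well-posed for every gain $\tau\in[0,1]$.

**Example 4** (Feedback). As in [1, Example 2], connect (10) with $G(s)=3/((s+1)(s+2))$. The mixed description used there proves stability for $\alpha<0.43$. Theorem 3 suggests looking directly for (13). By (11), we may take $\xi^\top\Sigma_1\xi=(u-y)(\alpha u+y)$. For $G$ we compute

$$\operatorname{Re}\big[\overline{(1+G(j\omega))}\,(1-\alpha G(j\omega))\big]=\frac{\omega^4+(2+3\alpha)\omega^2+5(2-3\alpha)}{(\omega^2+1)(\omega^2+4)}.$$

If $\alpha<2/3$, this has a positive lower bound. By Parseval's identity and Theorem 2, $G$ then has a nonnegative storage function for $(u+y)(u-\alpha y)-\eta(u^2+y^2)$, with $\eta>0$ small. For this $\Sigma_2$ we have $M^\top\Sigma_1M+\Sigma_2=-\eta I$, so the loop has finite gain.

The bound $2/3$ is sharp. Take $w_2=0$ and a nonzero, compactly supported $w_1\le0$. Since $G$ has a nonnegative impulse response, the state of (10) remains nonpositive, and the loop is linear with characteristic polynomial $(s+1)^2(s+2)-3\alpha$. For $\alpha\ge2/3$ this has a real root $s\ge0$, at which the Laplace transform of $w_1$ does not vanish. Hence $y_1\notin\mathcal L_2$.

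## IV. Conclusions

Under Assumption 1, mixed dissipativity is equivalent to two ordinary dissipation inequalities with constant multipliers. The reason is that any finite collection of trajectories can be joined into one exact cycle, with a uniformly bounded error in supply.

We obtained locally Lipschitz storage functions only under the extra hypotheses of Proposition 1. The closing lemma uses continuous time and continuous dependence on the state, so discrete-time and reset systems are not covered.

## Appendix

### A. Proof of Lemma 1

We choose a family of inputs whose endpoint map has maximal rank, a device familiar from accessibility theory [17]. We then show that failure to reach $p$ exactly would produce a family of higher rank.

Besides Brouwer's fixed point theorem, we use two facts from [18]. Lipschitz maps between Euclidean spaces are differentiable almost everywhere. If $G$ is Lipschitz between spaces of equal dimension and $A$ is measurable, then $G(A)$ has measure at most $\int_A|\det DG|$.

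**Step 0: Words.** Attach to each $u\in\mathcal L_2$ the clock $\tau_u(t)=\int_0^t(1+|u|^2)$. To *run $u$ for $\sigma\ge0$* means to apply it until $\tau_u(t)=\sigma$.

A *word* is a finite list $W=(u_1,\dots,u_l)$ of $\mathcal L_2$ inputs. For $\sigma\in[0,\infty)^l$, start at $z$ and run $u_1$ for $\sigma_1$, then $u_2$ for $\sigma_2$, and so on. Let $F_W(z,\sigma)$ be the final state and $E_W(z,\sigma)$ the integral of $s$ along this solution. For the empty word, $F=z$ and $E=0$. Juxtaposition denotes concatenation of words.

In clock time, the vector field is $f/(1+|u|^2)$ and the integrand is $s/(1+|u|^2)$. On bounded sets of states, the first is bounded and Lipschitz in $x$, uniformly in time. The second is bounded and continuous in $x$. Gronwall's inequality and dominated convergence give the following facts:

- The domain of $F_W$ is relatively open in $\mathbb R^n\times[0,\infty)^l$. By Assumption 1(b), it contains $\mathcal R\times[0,\infty)^l$.
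- On this domain, $F_W$ is locally Lipschitz and $E_W$ is continuous.

**Step 1: The state $p$.** A *family* is a map $\theta\mapsto F_W(0,\sigma(\theta))$, where $W$ is a word and $\sigma$ is a Lipschitz map from an open subset of a Euclidean space into $[0,\infty)^l$. Let $k\le n$ be the largest rank of the derivative of any family at any point of differentiability.

Choose a family and a point attaining $k$. Translate the point to $0$ and restrict to a $k$-dimensional subspace on which the derivative is injective. Denote the word by $W_*$ and the parameter map by $\sigma_*$, and set

$$\Phi(z,\theta)=F_{W_*}(z,\sigma_*(\theta)),\qquad p=\Phi(0,0)\in\mathcal R.$$

Let $P\in\mathbb R^{k\times n}$ be a left inverse of $D_\theta\Phi(0,0)$. The case $k=0$ is allowed, with $\mathbb R^0=\{0\}$.

By differentiability, there is $r>0$ such that on $B=\{\theta\in\mathbb R^k:|\theta|\le r\}$,

$$|P(\Phi(0,\theta)-p)-\theta|\le|\theta|/4.\tag{15}$$

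By continuity and compactness, there are $\delta>0$ and $C_0$ such that, for $|z|\le\delta$ and $\theta\in B$, the state $\Phi(z,\theta)$ is defined and

$$|P(\Phi(z,\theta)-p)-\theta|\le r/2,\qquad|E_{W_*}(z,\sigma_*(\theta))|\le C_0.\tag{16}$$

These objects are now fixed.

**Step 2: Concatenation.** Call $(W,\sigma)$ *linked* if for every $\kappa>0$ there is a Lipschitz path $\gamma:[0,1]\to[0,\infty)^l$ with

$$\gamma(0)=\sigma,\qquad|F_W(0,\gamma(t))|<\delta\ \text{ for all }t,\qquad|F_W(0,\gamma(1))|<\kappa.\tag{17}$$

The empty word is linked.

*Claim A. If $(W,\sigma)$ is linked and $u\in\mathcal L_2$, then $(uW,(\sigma_0,\sigma))$ is linked for all sufficiently large $\sigma_0$. Moreover,*

$$E_{uW}(0,(\sigma_0,\sigma))\to J(u)+E_W(0,\sigma)\quad\text{as }\sigma_0\to\infty.$$

Let $\zeta(\tau)$ be the state reached from $0$ by running $u$ for $\tau$. By (2), $\zeta(\tau)\to0$. The stated limit follows from continuity of $E_W$.

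Since $|F_W(0,\sigma)|<\delta$, there is $\tau_0$ with $|F_W(\zeta(\tau),\sigma)|<\delta$ for all $\tau\ge\tau_0$. Fix any $\sigma_0\ge\tau_0$. Given $\kappa$, take $\gamma$ as in (17). By compactness of its image, there is $\tau_1\ge\sigma_0$ for which the inequalities in (17) still hold with initial state $\zeta(\tau_1)$ in place of $0$.

Now move the first parameter from $\sigma_0$ to $\tau_1$, keeping $\sigma$ fixed. Then keep the first parameter at $\tau_1$ and follow $\gamma$. This path satisfies (17) for $uW$, which proves Claim A.

**Step 3: Reaching $p$ exactly.**

*Claim B. If $(W,\sigma)$ is linked and $z_0=F_W(0,\sigma)$, then $\Phi(z_0,\theta)=p$ for some $\theta\in B$.*

Suppose instead that $\Delta=\min_{\theta\in B}|\Phi(z_0,\theta)-p|>0$. By (15), $P(\Phi(0,\theta)-p)$ vanishes only at $\theta=0$, where $\Phi(0,\theta)=p$. By compactness, there is therefore $\kappa\in(0,\min\{\delta,r/2\})$ such that

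$$|z|\le\kappa,\quad\theta\in B,\quad|P(\Phi(z,\theta)-p)|\le\kappa\quad\Longrightarrow\quad|\Phi(z,\theta)-p|<\Delta/2.\tag{18}$$

Take $\gamma$ as in (17) for this $\kappa$. On $[0,1]\times B$ define the Lipschitz maps

$$H(t,\theta)=\Phi\big(F_W(0,\gamma(t)),\theta\big)-p,\qquad G=(PH,|H|)\in\mathbb R^{k+1}.$$

We first show that $G(\{H\ne0\})$ has measure zero. On the interior of its domain,

$$H(t,\theta)+p=F_{WW_*}\big(0,(\gamma(t),\sigma_*(\theta))\big)$$

is a family. By maximality of $k$, $DH$ has rank at most $k$ wherever it exists. At such points with $H\ne0$, the chain rule gives $\det DG=0$. The two facts quoted above now show that $G(\{H\ne0\})$ is null in $\mathbb R^{k+1}$.

We next show that this set contains every $(b,h)$ with $b\in\mathbb R^k$, $|b|\le\kappa$ and $\Delta/2<h<\Delta$. Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[0,1]$, and consider

$$(t,\theta)\mapsto\Big(\operatorname{sat}\big(t+|H(t,\theta)|-h\big),\ \theta-PH(t,\theta)+b\Big).$$

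By (16) and $\kappa<r/2$, this continuous map sends $[0,1]\times B$ into itself. It has a fixed point by Brouwer's theorem, and there $PH=b$. The fixed point cannot lie at either end of the interval:

- If $t=0$, then $|H|\le h<\Delta$, contradicting the definition of $\Delta$.
- If $t=1$, then $|H|\ge h>\Delta/2$, contradicting (17) and (18).

Thus $0<t<1$, which forces $|H|=h$ and $G=(b,h)$. These points $(b,h)$ form a set of positive measure. This contradiction proves Claim B.

**Step 4: The cycle.** Fix an input $u_0\in\mathcal L_2$ that steers $0$ to $p$ at some time $T_0$. Let $e_0$ be its supply over $[0,T_0]$.

Given $u_1,\dots,u_N$, start from the empty word and apply Claim A to $u_N,\dots,u_1,u_0$ in that order. This gives a linked pair $(W,\sigma)$ with $W=(u_0,u_1,\dots,u_N)$ and

$$\sigma_0>\tau_{u_0}(T_0),\qquad\Big|E_W(0,\sigma)-\sum_{i=0}^NJ(u_i)\Big|\le1.$$

By Claim B, we can append $W_*$ with parameters $\sigma_*(\theta)$, for some $\theta\in B$, so that the solution ends exactly at $p$. By (16), this changes the supply by at most $C_0$.

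The solution also passes through $p$ at time $T_0$. Its part after $T_0$ is therefore a cycle at $p$, whose supply differs from $\sum_{i=1}^NJ(u_i)$ by at most

$$C=1+C_0+|J(u_0)-e_0|.$$

This constant depends neither on $N$ nor on $u_1,\dots,u_N$. ∎
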